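\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\fp}{{\mathbb F}_p}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\bits}{\{0,1\}}

\title{Coded Caching via Two Finite Fields:\\
Polylogarithmic subpacketization at rate $K^{\epsilon}$, and broadcasts of
$2^{\tilde O(\sqrt{\log K})}$ bits, for any fixed cached fraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A coded caching scheme for $K$ users with rate $R$ and files of $F$ bits broadcasts $RF$ bits. If the placement is symmetric (all files are cached alike) and uncoded, then $RF\geq K(1-\frac MN)$, so rate and subpacketization cannot both be small. We construct zero-error schemes whose placement is linear over one finite field and whose delivery is additive over a field of another characteristic. For every fixed cached fraction $\frac MN\in(0,1)$ we obtain two results. First, rate $K^{\epsilon}$ is achievable, for any fixed $\epsilon\in(0,1)$, with symmetric placement and $F=(\log K)^{O(1)}$. When $N\geq K$, every symmetric scheme of this rate needs $F=\Omega(\log K)$. Second, the file size and the \emph{entire broadcast} can both be made at most $2^{\sqrt{\log K}(\log\log K)^{O(1)}}$ bits. If the caches may code across files, the same broadcast length is achieved with one-bit files, for any number of files. We also show that, for symmetric linear placement and additive delivery, reducing both lengths to $2^{o(\sqrt{\log K})}$ would improve on the two-server private information retrieval scheme of Dvir and Gopi. As usual, the demands are known to all users and are not charged to the rate. The results are asymptotic, and the constants are very large.
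\end{abstract}

\section{Introduction}
Caches at the receivers of a broadcast network allow a single transmission to be useful to many receivers, even when they want different content. This was discovered by Maddah-Ali and Niesen \cite{MaN}. In their model a server holds $N$ files, and each of $K$ users can store the equivalent of $M$ files. The caches are filled in a \textit{caching phase}, before the demands are known. In the \textit{delivery phase} each user asks for one file, and the server answers with a common broadcast. The worst-case length of the broadcast, measured in files, is the \textit{rate} $R$. The number $F$ of symbols of a file that are processed together is the \textit{subpacketization}. For fixed $\frac MN$, the scheme of \cite{MaN} has bounded rate, but $F$ is exponential in $K$.

Much work has gone into reducing $F$, using placement delivery arrays \cite{YCTC}, hypergraphs \cite{SZG} and line graphs \cite{PK}. Our starting point is the paper of Hari Hara Suthan, Bhavana and Krishnan \cite{HBK}. It uses projective geometry to obtain $R=\Theta(K/\log_qK)$ and $F=q^{O((\log_qK)^2)}$ at a small constant cached fraction. Shanmugam, Tulino and Dimakis \cite{STD} obtained $R=K^{\epsilon}$ with $F=K$ from the graphs of Alon, Moitra and Sudakov \cite{AMS}. Schemes with $F$ linear in $K$ remain an active subject \cite{CKSM,YCWC,WPCWC}.

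There is a reason why this line of work stops at linear subpacketization. The lower bound of \cite[Theorem 2]{HBK} is a sum of $K(1-\frac MN)$ positive integers, and so it implies
\begin{equation}\label{barrier}
RF\geq K\left(1-\tfrac MN\right).
\end{equation}
Inequality (\ref{barrier}) holds for every symmetric uncoded placement, whatever the delivery (see \cite{CKSM,CHWW} for related bounds). Linear coded placement was studied in \cite{CLTW}, but a symmetric scheme that is linear over one field still needs $RF^2\geq K$. Schemes that do not split files were studied in \cite{SLB}. They are also implicit in the pointer jumping protocols of \cite{PRS,BS}, which give $M,R=O(K\log\log K/\log K)$ for $N=K$ one-bit files. To the best of our knowledge, no published scheme has $RF\leq K^{1-\Omega(1)}$ when $N\geq K$ and $\frac MN<1$ is fixed.

We ask how small $F$ and $RF$ can be when nonlinear coding is allowed. Our main results are the following.
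\begin{itemize}
\item Fix $\epsilon,\frac MN\in(0,1)$ and let $N\geq K$. The least file size, in bits, of a symmetric scheme of rate at most $K^\epsilon$ is $(\log K)^{\Theta(1)}$ (Theorem \ref{polylog}). This is exponentially smaller than in \cite{STD}, at the same rate.
\item For all $K\geq16$, $N\geq1$ and $0<\mu\leq1$, there is a symmetric scheme with $\frac MN\leq\mu$ in which $F$ and $RF$ are at most
\[
2^{\sqrt{\log K\,\log(2/\mu)}\;(\log\log K)^{O(1)}}.
\]
With coding across files, the same bound on the broadcast holds for $F=1$ (Theorem \ref{main}).
\item A scheme with symmetric linear placement and additive delivery gives a two-server private information retrieval (PIR) protocol whose queries are files and whose answers are broadcasts (Theorem \ref{pir}). Within this class, the exponent $\sqrt{\log K}$ above cannot be replaced by $o(\sqrt{\log K})$ without improving on \cite{DG}.
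\end{itemize}
These results concern limits of the model. Our rates are not bounded as $K$ grows, and our constants rule out practical values of $K$. We also follow the convention of the caching papers above that all users know the demand vector. If a scheme is applied to successive blocks of long files, this vector is announced only once.

Several ideas are borrowed. Testing a Hamming distance modulo powers of two different primes goes back to Frankl and Wilson \cite{FW} and to Barrington, Beigel and Rudich \cite{BBR}. Delivery through a low-rank matrix is from \cite{BBJK}, and Lubetzky and Stav \cite{LS} showed how strongly it depends on the characteristic. Dvir and Gopi \cite{DG} mixed characteristics for PIR. Our combination of a tensor power, concentration and an error-correcting code is modelled on \cite{AMS}, and our treatment of lower-order terms resembles the degenerations of \cite{Str}. The main work here is the construction of a placement that supports such a delivery with an arbitrarily \emph{small} cached fraction.

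Section \ref{framework} defines subspace systems and shows how they yield caching schemes. Section \ref{lower} contains the lower bounds and the reduction to PIR. Section \ref{construction} constructs subspace systems from flags of the affine plane. Section \ref{asymptotics} chooses the parameters and compares the result with earlier schemes.

\textit{Notations and Terminology:} We write $[n]=\{1,\ldots,n\}$, and $\log$ is to base $2$. The indicator of a statement $E$ is $\mathbf 1[E]$. The Hamming distance is $\Delta(\cdot,\cdot)$, and $\binom n{<\ell}=\sum_{i<\ell}\binom ni$. The dual of a vector space $V$ is $V^*$. For a subspace $C$, the relation $x\equiv y\pmod C$ means $x-y\in C$. Throughout, we fix
\[
g=10^8,\qquad D=48g,\qquad \text{a prime } p>D,\qquad w=\lceil\log p\rceil .
\]
These are absolute constants. Vector spaces are over $\fp$ unless stated otherwise, and $\bits$ is regarded as a subset of $\fp$.

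\section{A subspace framework for coded caching}\label{framework}
The files $W_1,\ldots,W_N$ are strings of $F$ bits. Each user stores at most $MF$ bits, which are a function of the files. For each demand vector $(d_k)$ the server sends a string of $RF$ bits. User $k$ must recover $W_{d_k}$ from this string, its cache and the demand vector, for all values of the files. A scheme is \textit{symmetric} if user $k$ stores $f_k(W_1),\ldots,f_k(W_N)$ for a single map $f_k$. A symmetric scheme is \textit{uncoded} if each $f_k$ selects a set of bit positions.

In the line graph framework of \cite{PK,HBK}, a cache is a set of subfiles, and the users served together form a clique. We replace sets of subfiles by subspaces, and cliques by the parts of a partition.

\begin{definition}\label{system}
A \textit{$(\theta,B,\Lambda)$-system} on $\bits^n$ consists of
\begin{itemize}
\item a vector space $V$ with a basis $z_1,\ldots,z_B$;
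\item for each $k\in\bits^n$, a subspace $C_k\subseteq V$ of dimension at most $\theta B$;
\item for each $r\in[B]$, a partition ${\cal P}_r$ of $\bits^n$ into at most $\Lambda$ parts.
\end{itemize}
The system \textit{evaluates} a function $u:\bits^n\to\fp$ if, for every $r\in[B]$ and every $\Gamma\in{\cal P}_r$, there is a vector $x\in V$ such that
\begin{equation}\label{eval}
x\equiv u(k)\,z_r\pmod{C_k}\qquad\text{for all }k\in\Gamma .
\end{equation}
The system \textit{has degree $e$} if it evaluates every polynomial of degree at most $e$.
\end{definition}

The point of (\ref{eval}) is that one vector $x$ serves all $k\in\Gamma$. The evaluated functions form a vector space that contains the constants. Hence a system has degree $1$ as soon as it evaluates the coordinates $k\mapsto k_i$.

For example, take $B=1$, $C_k=0$ and the partition into singletons. This is a $(0,1,2^n)$-system that evaluates every function, and we call it the \textit{trivial system}. The two-user placement of \cite{MaN}, with $C_0=\langle z_1\rangle$ and $C_1=\langle z_2\rangle$, is a $(\frac12,2,1)$-system of degree $1$ on $\bits$.

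The delivery uses the following classical fact \cite{FW,BBR}.

\begin{lemma}\label{lucas}
Let $Q$ be a power of a prime $\pi$, and let $j\in\bits^n$. Then $k\mapsto\mathbf 1[Q\text{ divides }\Delta(j,k)]$ agrees on $\bits^n$ with a multilinear polynomial over ${\mathbb F}_\pi$ of degree less than $Q$.
\end{lemma}
\begin{IEEEproof}
Put $\Delta=\Delta(j,k)$ and consider $\sum_{i<Q}(-1)^i\binom{\Delta}{i}$. The number $\binom\Delta i$ is the $i$th elementary symmetric polynomial in the functions $\mathbf 1[j_s\neq k_s]$, $s\in[n]$, and each of these is affine in $k_s$. So the sum is multilinear of degree less than $Q$. It equals $1$ if $\Delta=0$, and it equals $(-1)^{Q-1}\binom{\Delta-1}{Q-1}$ if $\Delta\geq1$. By Lucas' theorem, the last binomial coefficient is $1$ modulo $\pi$ if $Q$ divides $\Delta$, and $0$ otherwise. Finally, $(-1)^{Q-1}=1$ in ${\mathbb F}_\pi$.
\end{IEEEproof}

\begin{theorem}\label{scheme}
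Let $q$ be a power of $p$ and $\ell$ a power of $2$, with $q\ell>n$. Suppose there is a $(\theta,B,\Lambda)$-system of degree $q-1$ on $\bits^n$. Then for every $K\leq2^n$ and every $N$ there is a symmetric scheme with
\[
F=B,\qquad \frac MN\leq w\theta,\qquad R\leq w\Lambda\binom n{<\ell}.
\]
\end{theorem}
\begin{IEEEproof}
Identify the users with a set ${\cal K}\subseteq\bits^n$. Regard a file $W$ as the linear functional on $V$ whose value at $z_r$ is the $r$th bit of the file.

\textit{Placement.} User $k$ stores the values of every file on a basis of $C_k$. This takes at most $w\theta B$ bits per file. The user then knows $W_i(x)$ for all $i\in[N]$ and $x\in C_k$.

\textit{Delivery.} For $j\in{\cal K}$ let $u_j(k)=\mathbf 1[q\text{ divides }\Delta(j,k)]$. By Lemma \ref{lucas}, the system evaluates $u_j$. Fix $r\in[B]$ and $\Gamma\in{\cal P}_r$. For each $j\in\Gamma\cap{\cal K}$, fix in advance a vector $x_j$ with
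\begin{equation}\label{xj}
x_j\equiv u_j(k)\,z_r\pmod{C_k}\qquad\text{for all }k\in\Gamma .
\end{equation}
Let $\sigma_j\in{\mathbb F}_2^w$ be the binary expansion of $W_{d_j}(x_j)\in\{0,\ldots,p-1\}$. For each $I\subseteq[n]$ with $|I|<\ell$, the server sends
\[
T_I=\bigoplus_{j\in\Gamma\cap{\cal K}}\Big(\prod_{i\in I}j_i\Big)\sigma_j .
\]
It does so for all $r$ and $\Gamma$, which takes at most $wB\Lambda\binom n{<\ell}$ bits.

\textit{Decoding.} To recover its $r$th bit, user $k$ uses the transmissions for $r$ and the part $\Gamma\in{\cal P}_r$ that contains $k$. By Lemma \ref{lucas}, the function $j\mapsto\mathbf 1[\ell\text{ divides }\Delta(j,k)]$ is an ${\mathbb F}_2$-combination of the monomials $\prod_{i\in I}j_i$ with $|I|<\ell$. The same combination of the $T_I$ is
\begin{equation}\label{sum}
\sigma_k\ \oplus\bigoplus_{\substack{j\in\Gamma\cap{\cal K},\ j\neq k\\ \ell\,\mid\,\Delta(j,k)}}\sigma_j .
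\end{equation}
For each $j$ in the last sum we have $0<\Delta(j,k)\leq n<q\ell$. Since $q$ and $\ell$ are coprime, $q$ does not divide $\Delta(j,k)$. Thus $u_j(k)=0$, and $x_j\in C_k$ by (\ref{xj}). The user therefore computes all these $\sigma_j$ from its cache and removes them from (\ref{sum}). It is left with $\sigma_k$, which gives $W_{d_k}(x_k)$. As $u_k(k)=1$, we have $x_k-z_r\in C_k$. So the user also knows $W_{d_k}(x_k-z_r)$, and subtracts it to obtain $W_{d_k}(z_r)$.
\end{IEEEproof}

The only nonlinear step is writing an element of $\fp$ in binary. The proof works unchanged when the files are arbitrary elements of $\fp^B$.

\section{Lower bounds and a connection with private retrieval}\label{lower}
We first record three elementary bounds. The first is (\ref{barrier}), and is included for completeness. The first two show that symmetric schemes with our parameters must use coded placement and must be nonlinear. The third applies to all symmetric schemes.

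\begin{theorem}\label{bounds}
Consider a symmetric scheme with $N\geq K$ and $M<N$.
\begin{enumerate}
\item If the placement is uncoded, then $RF\geq K(1-\frac MN)$.
\item If placement and delivery are linear over a finite field $\mathbb F$, with lengths counted in symbols of $\mathbb F$, then $RF^2\geq K$.
\item For arbitrary placement maps and delivery, with lengths counted in bits, $RF4^F\geq K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Number the users $1,\ldots,K$, let user $k$ demand $W_k$, and set the other files to zero. Since $M<N$, no $f_k$ is injective.

Suppose that $x\neq y$ and that $f_k(x)=f_k(y)$ for all $k$ in a set $U$ of users. Let the files $W_k$, $k\in U$, range over $\{x,y\}$, and fix the others. The caches of the users in $U$ do not change, so the $2^{|U|}$ choices must give distinct broadcasts. Hence $RF\geq|U|$.

For 1), some position is uncached by at least $K(1-\frac MN)$ users. Take $x,y$ that differ only in this position. For 3), every user confuses some pair of files, and there are fewer than $4^F$ pairs. So some pair is confused by at least $K/4^F$ users.

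For 2), write the broadcast as $\sum_jG_jW_j$ with $RF\times F$ matrices $G_j$. Suppose that $\sum_j\eta_jG_j=0$ with some $\eta_k\neq0$. Take $0\neq b\in\ker f_k$. The files $W_j=\eta_jb$ give user $k$ the same cache and the same broadcast as the all-zero files, although $W_k\neq0$. This is impossible. So the $K$ matrices are linearly independent, and $K\leq RF^2$.
\end{IEEEproof}

Call a scheme with $N\geq K$ \textit{separable} if it has the following form.
\begin{itemize}
\item The files range over a finite Abelian group $\cal A$.
\item The placement is symmetric, and each $f_k$ is a non-injective homomorphism.
\item For the demands $d_k=k$, the broadcast is $\sum_{j\in[K]}\varphi_j(W_j)$, where the $\varphi_j$ are arbitrary maps into a finite Abelian group $\cal B$.
\end{itemize}
The decoders are unrestricted. Symmetric linear schemes with $M<N$ are separable. So is the scheme of Theorem \ref{scheme} when $\theta<1$, with ${\cal A}=\fp^B$.

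In \textit{two-server PIR}, two servers hold $y\in\bits^K$. A client sends one query to each and must learn $y_k$ from the two answers. The distribution of each single query must not depend on $k$. A different passage from caching to PIR, aimed at private caching, appears in \cite{GWSJC}.

\begin{theorem}\label{pir}
A separable scheme for $K$ users gives a two-server PIR protocol for $K$ bits, with queries in $\cal A$ and answers in $\cal B$.
\end{theorem}
\begin{IEEEproof}
The client fixes $0\neq b\in\ker f_k$ and picks $x\in\cal A$ uniformly. It sends $x$ to one server and $x+b$ to the other. Each query is uniform on $\cal A$. A server answers a query $x'$ with $A(x')=\sum_jy_j\varphi_j(x')$. Since $y_j\in\bits$, the client can compute
\[
A(x+b)-A(x)+\sum_j\varphi_j(x)=\sum_j\varphi_j(x+y_jb).
\]
This is the broadcast for the files $W_j=x+y_jb$, $j\in[K]$, with any remaining files set to zero. The client also knows the cache of user $k$ for these files, because $f_k(x+y_jb)=f_k(x)$. It runs the decoder of user $k$ and obtains $x+y_kb$, which reveals $y_k$.
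\end{IEEEproof}

The protocol of \cite{DG} communicates $2^{O(\sqrt{\log K\log\log K})}$ bits, which is the best two-server bound that we know of. A separable scheme whose files and broadcast both had $2^{o(\sqrt{\log K})}$ bits would improve on it. This is a barrier to further progress, and not an unconditional lower bound.

\section{A new placement from flags of the affine plane}\label{construction}
In the trivial system, the vector $x$ of (\ref{eval}) depends on all $n$ bits of $k$. We show that a small cache reduces this dependence to $n^{1-\delta}$ bits, and we then repeat the reduction.

\subsection{Differential operators attached to flags}
Let $\cal Q$ and ${\cal Q}^+$ be the spaces of polynomials in $\fp[x,y]$ of total degree less than $D$ and less than $D+g$, respectively. Their dimensions are
\[
\nu=\frac{D(D+1)}2,\qquad \nu^+=\frac{49g(49g+1)}{2}\leq1225g^2 .
\]
Let $\Omega=\{0,\ldots,g\}^3$. We view $\omega=(a,b,c)\in\Omega$ as a \textit{flag}, namely the point $(a,b)$ together with the line of slope $c$ through it. Attach to $\omega$ the linear map $E_\omega:{\cal Q}\to{\cal Q}^+$ given by
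\[
E_\omega=\prod_{i\neq a}(x-i)\ \prod_{i\neq b}(y-i)\ \prod_{i\neq c}(\partial_x+i\,\partial_y).
\]
Here $i$ ranges over $\{0,\ldots,g\}$, and the formal derivatives are applied first. There are about $g^3$ such maps, between spaces whose dimensions are only of order $g^2$. This surplus is what will make the cache small.

The flag $\omega$ also defines the affine coordinates
\[
X=x-a,\qquad Y=y-b-c(x-a).
\]
Let $\cal M$ be the set of pairs $m=(\alpha,\beta)$ of non-negative integers with $\alpha+\beta<D$. Let $\phi_{\omega,m}\in{\cal Q}^*$ extract the coefficient of $X^\alpha Y^\beta$. For each $\omega$, these functionals form a basis of ${\cal Q}^*$. We give $m$, and the monomial $X^\alpha Y^\beta$, the \textit{weight} $\wt(m)=\alpha+2\beta$. We call $m$ \textit{regular} if $\beta\geq g$.

\begin{lemma}\label{flags}
Let $\omega\in\Omega$ and let $m\in\cal M$ be regular. There is a functional $\psi_{\omega,m}$ on ${\cal Q}^+$ such that, for all $\omega'\in\Omega$,
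\[
\psi_{\omega,m}\circ E_{\omega'}-\mathbf 1[\omega'=\omega]\,\phi_{\omega,m}\ \in\ \operatorname{span}\{\phi_{\omega,m'}:\wt(m')<\wt(m)\}.
\]
\end{lemma}
\begin{IEEEproof}
In the coordinates of $\omega$ we have
\[
x-i=(a-i)+X,\qquad y-i=(b-i)+cX+Y,\qquad \partial_x+i\,\partial_y=(i-c)\partial_Y+\partial_X .
\]
Multiplication by $X$ or $Y$ raises the weight of a monomial. The operator $\partial_X$ lowers it by $1$, and $\partial_Y$ lowers it by $2$. Hence, for $\omega'=(a',b',c')$,
\[
E_{\omega'}=\gamma_{\omega'}\,\partial_Y^{\,g}+E',\qquad
\gamma_{\omega'}=\prod_{i\neq a'}(a-i)\prod_{i\neq b'}(b-i)\prod_{i\neq c'}(i-c),
\]
where $E'$ sends a monomial of weight $s$ to a combination of monomials of weight greater than $s-2g$. If $\omega'\neq\omega$, then one factor of $\gamma_{\omega'}$ is zero. On the other hand $\gamma_\omega\neq0$, since $p>g$.

Let $m=(\alpha,\beta)$ and $P\in\cal Q$. The monomial $X^\alpha Y^{\beta-g}$ has weight $\wt(m)-2g$. Its coefficient in $E'P$ therefore involves only coefficients of $P$ of weight less than $\wt(m)$. Its coefficient in $\partial_Y^{\,g}P$ is
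\[
\beta(\beta-1)\cdots(\beta-g+1)\,\phi_{\omega,m}(P),
\]
and the scalar factor is nonzero because $g\leq\beta<p$. Take $\psi_{\omega,m}$ to be the coefficient of $X^\alpha Y^{\beta-g}$, divided by $\gamma_\omega\,\beta(\beta-1)\cdots(\beta-g+1)$.
\end{IEEEproof}

\subsection{Shortening the label of a user}
The terms of lower weight in Lemma \ref{flags} can span a large subspace. In a tensor power, those caused by other flags can be confined to a small one.

\begin{lemma}\label{power}
Let $t$ be a positive multiple of $12$, and let ${\cal T}={\cal Q}^{\otimes t}$. There are linear maps $G_1,\ldots,G_B$ from $\cal T$ to a space $\cal S$, and subspaces $A_1,\ldots,A_B$ of ${\cal T}^*$, with
\[
B\leq\nu^{3t/2},\qquad \dim{\cal S}\leq2^{-t}B,\qquad \dim A_r\leq3\nu^t\exp\Big(-\frac t{1152D^2}\Big),
\]
such that the following holds. For every $r\in[B]$ and $u\in{\cal T}^*$ there is $\psi\in{\cal S}^*$ with
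\begin{equation}\label{align}
\psi\circ G_{r'}\equiv\mathbf 1[r'=r]\,u\pmod{A_r}\qquad\text{for all }r'\in[B].
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $t=12s$. Let ${\cal R}\subseteq\Omega^t$ be a maximal set of words with pairwise distance at least $2s$. Put $B=|{\cal R}|$, and use $\cal R$ as the index set. The balls of radius $2s-1$ around its words cover $\Omega^t$, and each has at most $2^t|\Omega|^{2s}$ elements. Therefore
\[
B\geq\big(|\Omega|^{5/6}/2\big)^t\geq\big(g^{5/2}/2\big)^t .
\]
Also $B\leq(g+1)^{3t}\leq\nu^{3t/2}$.

For $r\in\cal R$ and $J\subseteq[t]$, let $G_r^J$ be the tensor product map that acts as the identity in the positions $i\in J$ and as $E_{r_i}$ in the positions $i\notin J$. Its target space does not depend on $r$. Let $\cal S$ be the direct sum of these target spaces over all $J$, and let $G_r=(G_r^J)_{J\subseteq[t]}$. Then
\[
\frac{\dim\cal S}B\leq\frac{(2\nu^+)^t}{(g^{5/2}/2)^t}\leq\Big(\frac{4900}{\sqrt g}\Big)^t\leq2^{-t}.
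\]

For $\mathbf m\in{\cal M}^t$ put $\wt(\mathbf m)=\sum_i\wt(m_i)$ and $\phi_{r,\mathbf m}=\bigotimes_i\phi_{r_i,m_i}$. For each $r$, these functionals form a basis of ${\cal T}^*$. Let $\rho$ be the average of $\wt(\mathbf m)$ over ${\cal M}^t$. Call $\mathbf m$ \textit{typical} if at most $s$ of its entries are irregular and $|\wt(\mathbf m)-\rho|<s/2$. Let $A_r$ be the span of the $\phi_{r,\mathbf m}$ for which $\mathbf m$ is not typical.

\textit{Claim 1:} The dimension of $A_r$ satisfies the stated bound.

\textit{Proof of Claim 1:} We use Hoeffding's inequality \cite{Hoe}. It says that a sum of $t$ independent variables with values in $[0,2D]$ exceeds its mean by $\eta t$ or more with probability at most $\exp(-\eta^2t/(2D^2))$. The same holds for the lower tail.

Choose $\mathbf m$ uniformly from the $\nu^t$ elements of ${\cal M}^t$. Each entry has weight in $[0,2D]$, and is irregular with probability at most $gD/\nu\leq1/24$. If $\mathbf m$ is not typical, then the number of irregular entries exceeds its mean by at least $t/24$, or the weight differs from its mean by at least $t/24$. Three applications of the inequality with $\eta=1/24$ prove the claim.

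\textit{Claim 2:} For every $r$ and $u$, some $\psi$ satisfies (\ref{align}).

\textit{Proof of Claim 2:} Fix $r$, and let $U$ be the set of $u$ for which such a $\psi$ exists. It is a subspace, and it contains $A_r$ (take $\psi=0$). We show that $\phi_{r,\mathbf m}\in U$ for all $\mathbf m$, by induction on $\wt(\mathbf m)$. We may assume that $\mathbf m$ is typical.

Let $J$ be the set of irregular positions of $\mathbf m$. Define $\psi$ on the summand of $\cal S$ indexed by $J$ as the tensor product of $\phi_{r_i,m_i}$ for $i\in J$ and $\psi_{r_i,m_i}$ for $i\notin J$. Let $\psi$ vanish on the other summands. Then $\psi\circ G_{r'}$ is a tensor product of $t$ functionals. By Lemma \ref{flags}, its $i$th factor is a combination of functionals $\phi_{r_i,m'}$ with $\wt(m')\leq\wt(m_i)$. If $i\notin J$ and $r'_i\neq r_i$, only weights less than $\wt(m_i)$ occur. In all other cases the factor is $\phi_{r_i,m_i}$ plus terms of smaller weight.

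Suppose $r'\neq r$. The two words differ in at least $2s-|J|\geq s$ positions outside $J$. So $\psi\circ G_{r'}$ is a combination of functionals $\phi_{r,\mathbf m'}$ with
\[
\wt(\mathbf m')\leq\wt(\mathbf m)-s<\rho-s/2 .
\]
No such $\mathbf m'$ is typical, and hence $\psi\circ G_{r'}\in A_r$. As this holds for all $r'\neq r$, the functional $\psi\circ G_r$ belongs to $U$. But $\psi\circ G_r$ equals $\phi_{r,\mathbf m}$ plus terms of smaller weight, and those terms lie in $U$ by induction. Thus $\phi_{r,\mathbf m}\in U$. This proves Claim 2 and the lemma.
\end{IEEEproof}

Lemma \ref{power} can be read as a linear caching scheme in which $r$ is a user and a vector of $\cal T$ is a file. Its broadcast has far fewer symbols than there are users. We now exchange the roles. A vector of $\cal T$ becomes the label of a user, $r$ becomes a position in a file, and the short broadcast becomes a small cache.

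\begin{lemma}\label{shorten}
There are absolute constants $\delta\in(0,\frac14)$ and $n_0\geq16$ with the following property. Let $n\geq n_0$ and $n'=\lfloor n^{1-\delta}\rfloor$. Then there exist
\begin{itemize}
\item a space $V_0$ with a basis $z_1,\ldots,z_{B_0}$, where $B_0\leq n^2$,
\item subspaces $C^0_k\subseteq V_0$, $k\in\bits^n$, of dimension at most $n^{-\delta}B_0/8$, and
\item maps $\lambda_r:\bits^n\to\bits^{n'}$, $r\in[B_0]$,
\end{itemize}
such that, for every $r\in[B_0]$ and $i\in[n]$, there are linear forms $v_1,\ldots,v_{B_0}$ on $\fp^{n'}$ with
\begin{equation}\label{short}
k_i\,z_r\equiv\sum_{r'}v_{r'}(\lambda_r(k))\,z_{r'}\pmod{C_k^0}\qquad\text{for all }k\in\bits^n .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Define $\delta$ by $2\delta=1/(1152D^2\ln\nu)$. Let $t$ be the least multiple of $12$ with $\nu^t\geq n$, so that $\nu^t\leq\nu^{12}n$. Apply Lemma \ref{power}, and let $B_0$ be its number of maps. We have
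\[
2^{-t}\leq\exp\big(-t/(1152D^2)\big)\leq n^{-2\delta}.
\]
So, when $n$ exceeds a suitable absolute constant,
\[
B_0\leq(\nu^{12}n)^{3/2}\leq n^2,\qquad \dim{\cal S}\leq\frac{n^{-\delta}B_0}{8},\qquad w\dim A_r\leq3w\nu^{12}n^{1-2\delta}\leq n' .
\]
Choose a basis of $\cal T$, and regard $k\in\bits^n$ as a vector of $\cal T$ by padding with zeros. Define
\[
C_k^0=\Big\{\sum_{r'}\psi(G_{r'}k)\,z_{r'}\ :\ \psi\in{\cal S}^*\Big\}.
\]
This is a subspace of dimension at most $\dim\cal S$.

Fix a basis of $A_r$. Let $\lambda_r(k)$ list the binary digits of the values at $k$ of these basis functionals, padded with zeros. An element of $\fp$ is a linear function of its binary digits. Hence the value at $k$ of any fixed member of $A_r$ is a linear form in $\lambda_r(k)$.

Given $r$ and $i$, apply (\ref{align}) with $u$ equal to the $i$th coordinate. We obtain $\psi$, and functionals $a_{r'}\in A_r$, with $\psi\circ G_{r'}=\mathbf 1[r'=r]u-a_{r'}$. For every $k$,
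\[
k_iz_r-\sum_{r'}a_{r'}(k)z_{r'}=\sum_{r'}\psi(G_{r'}k)z_{r'}\in C_k^0 .
\]
Writing $a_{r'}(k)=v_{r'}(\lambda_r(k))$ gives (\ref{short}).
\end{IEEEproof}

\subsection{Three operations on systems}
The first operation lengthens the labels, the second shrinks the caches, and the third raises the degree.

\begin{lemma}\label{compose}
Let $n\geq n_0$ and $n'=\lfloor n^{1-\delta}\rfloor$. A $(\theta,B,\Lambda)$-system of degree $1$ on $\bits^{n'}$ gives an $(n^{-\delta}/8+n^2\theta,\ B_0B,\ \Lambda)$-system of degree $1$ on $\bits^n$, where $B_0\leq n^2$.
\end{lemma}
\begin{IEEEproof}
Denote the objects of the given system by $V'$, $z'_s$, $C'_\lambda$ and ${\cal P}'_s$. With the notation of Lemma \ref{shorten}, let $V=V_0\otimes V'$ have the basis $z_r\otimes z'_s$, and put
\[
C_k=C_k^0\otimes V'+\sum_{r\in[B_0]}V_0\otimes C'_{\lambda_r(k)} .
\]
Then $\dim C_k\leq(n^{-\delta}/8+B_0\theta)\dim V$. The partition attached to $z_r\otimes z'_s$ consists of the nonempty sets $\lambda_r^{-1}(\Gamma')$, $\Gamma'\in{\cal P}'_s$.

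Fix $r$, $s$, $\Gamma'$ and $i\in[n]$, and take the forms $v_{r'}$ of (\ref{short}). The given system evaluates them. So there are vectors $x'_{r'}$ with $x'_{r'}\equiv v_{r'}(\lambda)z'_s\pmod{C'_\lambda}$ for all $\lambda\in\Gamma'$. Put $x=\sum_{r'}z_{r'}\otimes x'_{r'}$. If $\lambda_r(k)\in\Gamma'$, then
\[
x\equiv\sum_{r'}v_{r'}(\lambda_r(k))\,z_{r'}\otimes z'_s\equiv k_i\,z_r\otimes z'_s\pmod{C_k}.
\]
The first congruence holds modulo $V_0\otimes C'_{\lambda_r(k)}$, and the second modulo $C_k^0\otimes V'$. So every coordinate is evaluated.
\end{IEEEproof}

\begin{lemma}\label{majority}
Let $h\geq1$ be an integer. A $(\theta,B,\Lambda)$-system of degree $1$ on $\bits^n$ gives a $((4\theta)^h,B^{2h-1},\Lambda^{2h-1})$-system of degree $1$ on $\bits^n$.
\end{lemma}
\begin{IEEEproof}
Let $t=2h-1$, and use the space $V^{\otimes t}$. To the basis vector $z=z_{r_1}\otimes\cdots\otimes z_{r_t}$ attach the common refinement of ${\cal P}_{r_1},\ldots,{\cal P}_{r_t}$. Let $\widehat C_k$ be spanned by the pure tensors that have at least $h$ factors in $C_k$. Its dimension is at most $\binom th\theta^hB^t\leq(4\theta)^hB^t$.

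Fix $z$, a part $\Gamma$ of its partition, and $i\in[n]$. For each $s\in[t]$ choose $x_s^1$ with $x_s^1\equiv k_iz_{r_s}\pmod{C_k}$ for all $k\in\Gamma$, and put $x_s^0=z_{r_s}-x_s^1$. For $k\in\Gamma$ we then have $x_s^1\in C_k$ if $k_i=0$, and $x_s^0\in C_k$ if $k_i=1$. Expand
\[
z=\sum_{\beta\in\bits^t}x_1^{\beta_1}\otimes\cdots\otimes x_t^{\beta_t},
\]
and let $x$ be the sum of the terms in which $\beta$ has at least $h$ ones. If $k_i=0$, each of these terms lies in $\widehat C_k$, so $x\equiv0$. In each remaining term, $\beta$ has at least $h$ zeros. So if $k_i=1$, the remaining terms lie in $\widehat C_k$, and $x\equiv z$. In both cases $x\equiv k_iz\pmod{\widehat C_k}$.
\end{IEEEproof}

\begin{lemma}\label{degree}
Let $e\geq1$ be an integer. A $(\theta,B,\Lambda)$-system of degree $1$ on $\bits^n$ gives an $(e\theta,B^e,\Lambda^e)$-system of degree $e$ on $\bits^n$.
\end{lemma}
\begin{IEEEproof}
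Use $V^{\otimes e}$, with the product basis and common refinements as in the previous proof. Let $\widehat C_k$ be spanned by the pure tensors with at least one factor in $C_k$. Its dimension is at most $e\theta B^e$. If $x_s\equiv u_s(k)z_{r_s}\pmod{C_k}$ for all $s\in[e]$, then
\[
x_1\otimes\cdots\otimes x_e\equiv u_1(k)\cdots u_e(k)\ z_{r_1}\otimes\cdots\otimes z_{r_e}\pmod{\widehat C_k}.
\]
So every product of $e$ affine functions is evaluated. Such products span the polynomials of degree at most $e$.
\end{IEEEproof}

We can now prove the main result of this section. It accommodates $2^n$ users in a system whose size is quasi-polynomial in $n$.

\begin{theorem}\label{recursion}
There is an absolute constant $c_0\geq1$ such that, for every $n\geq2$, there is an $(n^{-\delta}/4,B,\Lambda)$-system of degree $1$ on $\bits^n$ with
\[
\log(B\Lambda)\leq n_0(\log n)^{c_0}.
\]
\end{theorem}
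\begin{IEEEproof}
Let $h=\lceil8/\delta\rceil$, and choose $c_0\geq1$ with $2h(1-\delta)^{c_0}\leq\frac12$. We use induction on $n$. For $n<n_0$, the trivial system suffices.

Let $n\geq n_0$ and $n'=\lfloor n^{1-\delta}\rfloor$. Then $\sqrt n\leq n'<n$. Apply Lemma \ref{majority}, with this $h$, to the system on $\bits^{n'}$ given by induction. The resulting system has first parameter $(n')^{-\delta h}\leq n^{-4}$. Lemma \ref{compose} then gives a system of degree $1$ on $\bits^n$ whose first parameter is at most
\[
n^{-\delta}/8+n^{-2}\leq n^{-\delta}/4 .
\]
Since $\log n'\leq(1-\delta)\log n$, this system satisfies
\[
\log(B\Lambda)\leq2\log n+2h\,n_0(1-\delta)^{c_0}(\log n)^{c_0}\leq\Big(2+\frac{n_0}2\Big)(\log n)^{c_0}\leq n_0(\log n)^{c_0}.
\]
This completes the induction.
\end{IEEEproof}

\section{Asymptotic analysis of the schemes}\label{asymptotics}
Throughout this section $n=\lceil\log K\rceil$. In Theorem \ref{scheme}, the degree $q-1$ governs the file size, while $\ell$ governs the number of transmissions for each part. The two are linked by $q\ell>n$. We first keep $q$ constant.

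\begin{theorem}\label{polylog}
For each $\epsilon\in(0,1)$ there is a constant $C$ such that the following holds for all sufficiently large $K$.
\begin{enumerate}
\item For every $N$ there is a symmetric scheme with
\[
F\leq(\log K)^C,\qquad R\leq K^\epsilon,\qquad \frac MN\leq(\log K)^{-\delta/2}.
\]
\item If $N\geq K$ and $M<N$, every symmetric scheme with $R\leq K^\epsilon$ has $F\geq\frac{1-\epsilon}3\log K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $H$ be the binary entropy function. Choose a power $q\geq p$ of $p$ with $H(2/q)\leq\epsilon/2$. Let $\ell$ be the least power of $2$ greater than $n/q$. For large $K$ we have $\ell\leq2n/q\leq n/2$, and so
\[
\binom n{<\ell}\leq2^{H(2/q)n}\leq2^{\epsilon n/2}.
\]
Apply Lemma \ref{compose} once, to the trivial system on $\bits^{n'}$. Then apply Lemma \ref{degree} with $e=q-1$. We obtain a system of degree $q-1$ on $\bits^n$ with
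\[
\theta\leq qn^{-\delta},\qquad B\leq n^{2(q-1)},\qquad \Lambda\leq2^{qn^{1-\delta}}.
\]
Theorem \ref{scheme} gives a scheme with $F\leq n^{2(q-1)}$, $\frac MN\leq wqn^{-\delta}$ and $R\leq w2^{qn^{1-\delta}+\epsilon n/2}$. For large $K$ this proves 1), with $C=2q$.

For 2), Theorem \ref{bounds} gives $8^F\geq F4^F\geq K/R\geq K^{1-\epsilon}$.
\end{IEEEproof}

To shorten the broadcast as a whole, we balance $q$ against $\ell$ and use the full recursion.

\begin{theorem}\label{main}
There is an absolute constant $c_1$ with the following property. Let $K\geq16$, $N\geq1$ and $0<\mu\leq1$, and put
\[
L=2^{\sqrt{\log K\,\log(2/\mu)}\;(\log\log K)^{c_1}}.
\]
\begin{enumerate}
\item There is a symmetric scheme with $\frac MN\leq\frac\mu2$, $F\leq L$ and $RF\leq L$.
\item There is a scheme, whose caches code across files, with $\frac MN\leq\mu$, $F=1$ and $R\leq L$.
\end{enumerate}
\end{theorem}
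\begin{IEEEproof}
Let $\tau=\log(2/\mu)\geq1$. If $\tau\geq n$, then $L\geq K$. In that case we take $F=1$, leave the caches empty and send the $K$ demanded bits. So assume $\tau<n$. All implied constants below are absolute.

Let $q$ be the least power of $p$ with $q\geq\sqrt{n/\tau}$. Let $\ell$ be the least power of $2$ with $\ell>\sqrt{n\tau}$. Then
\[
q\ell>n,\qquad p\leq q\leq p\sqrt{n/\tau},\qquad \ell\leq2\sqrt{n\tau}.
\]
Let $h$ be the least positive integer with $n^{-\delta h}\leq\mu/(2wq)$. Since $q\leq p\sqrt n$, we have $h=O(\tau)$.

Start from the system of Theorem \ref{recursion}. Apply Lemma \ref{majority} with this $h$, and then Lemma \ref{degree} with $e=q-1$. The result is a system of degree $q-1$ with $\theta\leq\mu/(2w)$ and
\[
\log(B\Lambda)\leq2hq\,n_0(\log n)^{c_0}=O\big(\sqrt{n\tau}\,(\log n)^{c_0}\big).
\]
Moreover, $\log\binom n{<\ell}\leq\ell\log(n+1)=O(\sqrt{n\tau}\log n)$. By Theorem \ref{scheme} there is a symmetric scheme with $\frac MN\leq\frac\mu2$ in which $F$ and $RF$ are both at most
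\[
wB\Lambda\binom n{<\ell}=2^{O(\sqrt{n\tau}\,(\log n)^{c_0})}.
\]
We have $n\leq2\log K$ and $\log\log K\geq2$. So this is at most $L$ if $c_1$ is large enough, which proves 1).

For 2), let $F_0\leq L$ be the file size of the scheme in 1). If $N\leq F_0$, the server sends the whole library. Otherwise, arrange the $N$ one-bit files into $\lceil N/F_0\rceil\leq2N/F_0$ blocks of $F_0$ bits, padding the last block with zeros. Run the scheme of 1) with the blocks as files. Each user demands the block that contains its own file. A cache then holds at most $\frac\mu2F_0\cdot\frac{2N}{F_0}=\mu N$ bits, and the broadcast has at most $L$ bits.
\end{IEEEproof}

Applying part 2) to each bit position gives the same rate for files of any length.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|}
\hline
Scheme & Placement & $F$ & $R$\\
\hline
\cite{MaN} & symmetric, uncoded & $2^{\Theta(K)}$ & $O(1)$\\
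\hline
\cite{SZG} & symmetric, uncoded & $2^{O(K^{\epsilon})}$ & $O(1)$\\
\hline
\cite{HBK} & symmetric, uncoded & $2^{O((\log K)^2)}$ & $\Theta(K/\log K)$\\
\hline
\cite{STD} & symmetric, uncoded & $K$ & $K^\epsilon$\\
\hline
Theorem \ref{polylog} & symmetric, coded & $(\log K)^{O(1)}$ & $K^\epsilon$\\
\hline
Theorem \ref{main}, part 1) & symmetric, coded & $2^{\tilde O(\sqrt{\log K})}$ & $2^{\tilde O(\sqrt{\log K})}$\\
\hline
Theorem \ref{main}, part 2) & coded across files & $1$ & $2^{\tilde O(\sqrt{\log K})}$\\
\hline
\end{tabular}
\caption{Parameters as $K\to\infty$, with $\epsilon$ fixed and the cached fraction at most a fixed constant less than $1$. Implied constants may depend on both. The symbol $\tilde O$ hides a power of $\log\log K$.}
\label{comparison}
\end{table}

Table \ref{comparison} compares these results with earlier schemes. The first four rows are subject to (\ref{barrier}), and the last three fall far below it. For large $K$, Theorem \ref{polylog} improves on the scheme of \cite{HBK} in rate, subpacketization and cached fraction simultaneously. We have not determined whether a rate bounded independently of $K$ is possible at a fixed cached fraction with files of $K^{o(1)}$ bits.

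\end{document}
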